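\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sspa}{\mathbb{S}}
\newcommand{\pibs}{\bar{\pi}^*}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rrel}{R^{\mathrm{rel}}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Coupling and Flow Balance Suffice to Prove Asymptotic Optimality\\ in Average-Reward Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study restless bandits with $N$ arms under the long-run average-reward criterion. Hong, Xie, Chen, and Wang proved that their set-expansion policy and their ID policy have $O(1/\sqrt N)$ optimality gaps whenever the optimal single-armed policy induces an aperiodic unichain. We give short, self-contained proofs of both theorems, for the same policies, under the same assumption, and with smaller constants. Existing proofs construct Lyapunov functions on a moving subset of arms; ours use no Lyapunov function. For the ID policy, we couple the steady state with independent arms and take one weighted sum over the IDs. For the set-expansion policy, we use the fact that arms enter the focus set at the same rate as they leave it.

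\medskip\noindent\textbf{Keywords:} restless bandits; average reward; asymptotic optimality; coupling.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a restless bandit (RB) problem \cite{Whi88}, a decision maker controls $N$ copies of a two-action Markov decision process (MDP), called arms. The arms interact only through a budget: a prescribed fraction of them must be active at each time step. Exact optimization of restless bandits is PSPACE-hard \cite{PT99}. One therefore looks for efficiently computable policies whose \emph{optimality gap}, the loss in long-run average reward per arm, tends to zero as $N$ grows.

For a long time, such guarantees required a global attractor property \cite{WW90,Ver16} or, later, a synchronization assumption \cite{HXCW23}. Hong, Xie, Chen, and Wang \cite{HXCW} removed both. They introduced the \emph{set-expansion policy} and the \emph{ID policy}, and showed that each has an $O(1/\sqrt N)$ gap as soon as one single-armed Markov chain is an aperiodic unichain.

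Both policies are easy to describe, but their analysis has several layers. A weighted $L_2$ norm is constructed in which the single-armed chain contracts. From it come two families of Lyapunov functions, indexed by subsets of arms. Each policy is then assigned a moving \emph{focus set}, three conditions are verified for that set, and a meta-theorem assembles the pieces through a further Lyapunov function. This raises a question: \emph{Can the two guarantees be derived directly from the mixing of a single arm?}

\subsection{Our contributions}

\paragraph{Answer to the question.}
They can. We reprove the main results of \cite{HXCW} for every $N$ and every initial state, for both the equality and the inequality budget constraint (Theorems~\ref{thm:se}--\ref{thm:ineq}). Our constants are smaller than the original ones. The original argument uses a meta-theorem and twelve lemmas, whereas ours uses two short lemmas per policy. Apart from textbook facts about finite Markov chains, the only result we quote is Hoeffding's inequality.

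\paragraph{Proof techniques.}
The ID policy lets an initial segment of the arms act as the single-armed policy wishes, and may override the remaining tail. We compare its steady state with $N$ independent stationary arms. An arm differs from its independent counterpart with probability at most a constant times its probability of lying in the tail. On the other hand, a long tail requires many such differences \emph{ahead of} the tail. If we weight the arms by a steeply decreasing function of the ID, these two facts force the expected tail length to be $O(\sqrt N)$. This proof has no focus set, no special norm, and no drift condition.

For the set-expansion policy, the focus set is part of the definition. On average, $O(\sqrt N)$ arms leave it per step, so only $O(\sqrt N)$ arms can enter it per step. Its state counts therefore follow the linear single-armed dynamics up to an error of average size $O(\sqrt N)$, and it remains only to sum a convergent series.

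\subsection{Paper organization}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:setup} describes the model, and Section~\ref{sec:results} states the policies and theorems. Sections~\ref{sec:se} and~\ref{sec:id} contain the two proofs and are independent of each other. A reader who only wants to see why the aperiodic unichain condition suffices for an $O(1/\sqrt N)$ gap can skip Section~\ref{sec:se}. Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\paragraph{Related work on focus-set policies.}
To our knowledge, all existing proofs for the two policies follow the Lyapunov method of \cite{HXCW}. (We use the numbering of the revised version of that paper.) The closest alternative is due to Zhang, Hong, and Wang \cite{ZHW25}, who extend the ID policy to heterogeneous weakly-coupled MDPs under a mixing-time assumption. They use a projection-based Lyapunov function, and they keep the focus set and its three conditions. Wu, Zurek, Wang, and Xie \cite{WZWX26} carry the Lyapunov analysis over to the learning setting. Under additional assumptions, the two-set policies of \cite{HXCW24exp,HZXCW26} attain gaps of smaller order.

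\paragraph{Related work on other policies.}
Yan \cite{Yan24} and Goldsztajn and Avrachenkov \cite{GA24} obtain $o(1)$ gaps under weaker assumptions. Gast and Narasimha \cite{GN25} use dissipativity to bound the gap of model predictive control by a planning error plus an $O(1/\sqrt N)$ term, under a different mixing assumption. These results concern other policies and do not imply the theorems below.

\paragraph{Sources of the techniques.}
The idea of comparing the real arms with independent stationary arms appears in the Follow-the-Virtual-Advice policy of \cite{HXCW23}, where Little's law bounds the number of mismatched arms. That policy imitates the actions of the virtual arms, which is why it needs a synchronization assumption. Our independent arms exist only in the proof. Lemma~\ref{lem:coupling} constructs them by the standard telescoping argument for perturbed Markov chains \cite{Mit05,RS18}, applied coordinate by coordinate as in Dobrushin's comparison method \cite{Dob70,RvH14}.

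The ideal successor of Section~\ref{sec:ideal} is taken from \cite{HXCW}. Our Lemmas~\ref{lem:error} and~\ref{lem:update} are versions of the estimates in Lemmas~3--5 there. Their proofs follow the original ones, except for a shorter argument for Lemma~\ref{lem:update}(b). Equating inflow with outflow is a familiar device in queueing theory \cite{Miy94}. What we believe to be new is its use in place of the Lyapunov functions, and the weighted sum in Lemma~\ref{lem:tail}.

\section{Problem setup}\label{sec:setup}

\subsection{Restless bandit problem}
The arms have IDs in $[N]=\{1,\dots,N\}$. Each arm has a finite state space $\sspa$, actions $0$ (passive) and $1$ (active), a transition kernel $P(s,a,s')$, and a reward function $r(s,a)$. Let $\rmax=\max_{s,a}|r(s,a)|$. At time $t$, arm $i$ is in state $S_t(i)$ and receives action $A_t(i)$; boldface letters denote the vectors over all arms. Given the history and the current actions, the arms move independently according to $P$.

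Fix $\alpha\in(0,1)$ such that $\alpha N$ is an integer, and let $\beta=\min\{\alpha,1-\alpha\}\le 1/2$. A policy $\pi$, possibly randomized and history-dependent, must satisfy
\begin{equation}\label{eq:budget}
  \sum_{i\in[N]}A_t(i)=\alpha N\qquad\text{for all }t\ge0.
\end{equation}
Its reward from the initial state vector $\bm S_0$ is
\[
  R(\pi,\bm S_0)=\liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i\in[N]}\E\, r(S_t(i),A_t(i)).
\]
Let $R^*(N,\bm S_0)$ be the supremum over all policies. The optimality gap of $\pi$ is $R^*(N,\bm S_0)-R(\pi,\bm S_0)$.

\subsection{LP relaxation}
Let $\rrel$ be the maximum of $\sum_{s,a}r(s,a)y(s,a)$ over probability distributions $y$ on $\sspa\times\{0,1\}$ such that
\begin{equation}\label{eq:lp}
  \sum_s y(s,1)=\alpha,\qquad
  \sum_{s',a}y(s',a)P(s',a,s)=\sum_a y(s,a)\quad\text{for all }s\in\sspa.
\end{equation}
Under any policy, the expected state-action frequencies, averaged over the arms and the first $T$ steps, satisfy \eqref{eq:lp} up to an error of at most $1/T$. Their limit points are thus feasible, which gives the usual bound $R^*(N,\bm S_0)\le\rrel$. It therefore suffices to bound $\rrel-R(\pi,\bm S_0)$.

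\subsection{Optimal single-armed policy}
Given an optimal solution $y^*$, let $\mu^*(s)=y^*(s,0)+y^*(s,1)$. The \emph{optimal single-armed policy} is $\pibs(a|s)=y^*(s,a)/\mu^*(s)$ if $\mu^*(s)>0$, and $\pibs(a|s)=1/2$ otherwise. Its transition matrix is
\[
  Q(s,s')=\sum_a\pibs(a|s)P(s,a,s').
\]
Note that $y^*(s,a)=\mu^*(s)\pibs(a|s)$ and $\mu^*Q=\mu^*$. Our only assumption is the one in \cite{HXCW}.

\begin{assumption}[Unichain and aperiodicity]\label{assump}
For some optimal solution $y^*$, fixed from now on, the chain $Q$ has exactly one recurrent class, and this class is aperiodic. Transient states are allowed.
\end{assumption}

\subsection{Additional notation}
Distributions on $\sspa$ are row vectors, and $e_s$ is the point mass at $s$. We write $x^+=\max\{x,0\}$ and $\norm v=\frac12\sum_s|v(s)|$. Define
\[
  d(0)=1,\qquad d(k)=\max_{s,s'}\norm{e_sQ^k-e_{s'}Q^k}\quad(k\ge1),\qquad \tau=\sum_{k\ge0}d(k).
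\]
Under Assumption~\ref{assump}, every row of $Q^k$ converges geometrically to $\mu^*$, so $1\le\tau<\infty$.

A vector $v$ whose entries sum to zero equals $\norm v$ times a difference of two distributions. For such $v$ and any $f\colon\sspa\to\mathbb R$, it follows that
\begin{equation}\label{eq:tv}
  \norm{vQ^k}\le d(k)\norm v\le\norm v,\qquad
  \Big|\sum_s v(s)f(s)\Big|\le(\max f-\min f)\norm v .
\end{equation}

\section{Main results: policies and optimality guarantees}\label{sec:results}

In this section, we recall the two policies of \cite{HXCW} and state their guarantees. Appendix~\ref{app:constants} compares our constants with the original ones.

\subsection{Ideal actions and ideal successor}\label{sec:ideal}
At each time $t$, both policies draw \emph{ideal actions} $\Ahat_t(i)\sim\pibs(\cdot|S_t(i))$, independently across arms, and then alter some of them to meet the budget. We call arm $i$ \emph{overridden} if $A_t(i)\ne\Ahat_t(i)$. Let $\mathcal F_t$ be the history just before the ideal actions at time $t$ are drawn.

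For the analysis, we define the \emph{ideal successor} $\bm S'_{t+1}$ of $\bm S_t$. If arm $i$ is not overridden, let $S'_{t+1}(i)=S_{t+1}(i)$. Otherwise, draw $S'_{t+1}(i)$ afresh from $P(S_t(i),\Ahat_t(i),\cdot)$. Given $\mathcal F_t$ and all ideal and actual actions at time $t$, the variables $S'_{t+1}(i)$ are independent with laws $P(S_t(i),\Ahat_t(i),\cdot)$. Averaging over the actions shows that
\begin{equation}\label{eq:ideal}
  \text{given }\mathcal F_t,\text{ the variables }S'_{t+1}(i),\ i\in[N],\text{ are independent with laws }Q(S_t(i),\cdot).
\end{equation}

\subsection{Set-expansion policy}
For $D\subseteq[N]$, define the centered state counts and the \emph{slack} by
\[
  z_t(D)=\sum_{i\in D}\big(e_{S_t(i)}-\mu^*\big),\qquad
  \delta_t(D)=\beta(N-|D|)-\norm{z_t(D)}.
\]
This is $N$ times the slack in \cite{HXCW}. The policy maintains a \emph{focus set} $D_t$, starting from $D_{-1}=\emptyset$. At time $t$ it takes two steps.
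\begin{enumerate}
  \item If $\delta_t(D_{t-1})>0$, it lets $D_t$ be a largest superset of $D_{t-1}$ with $\delta_t(D_t)\ge0$. Otherwise, it lets $D_t$ be a largest subset of $D_{t-1}$ with $\delta_t(D_t)\ge0$.
  \item It draws the ideal actions, and chooses actions that satisfy \eqref{eq:budget} while overriding as few arms of $D_t$ as possible.
\end{enumerate}
Ties in both steps may be broken by any rule.

\begin{theorem}[Optimality gap of set-expansion policy]\label{thm:se}
Under Assumption~\ref{assump}, the set-expansion policy $\pi$ satisfies, for all $N$ and $\bm S_0$,
\[
  R^*(N,\bm S_0)-R(\pi,\bm S_0)\le\frac{20\,\rmax\,\tau\,|\sspa|^{1/2}}{\beta^2\sqrt N}.
\]
\end{theorem}

\subsection{ID policy}
Let $K_t$ be the largest $n\le N$ such that $\Ahat_t(1),\dots,\Ahat_t(n)$ contain at most $\alpha N$ ones and at most $(1-\alpha)N$ zeros. The ID policy gives arms $1,\dots,K_t$ their ideal actions. If $K_t<N$, these arms have used up the quota of exactly one action, and all remaining arms receive the other action.

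\begin{theorem}[Optimality gap of ID policy]\label{thm:id}
Under Assumption~\ref{assump}, the ID policy $\pi$ satisfies, for all $N$ and $\bm S_0$,
\[
  R^*(N,\bm S_0)-R(\pi,\bm S_0)\le\frac{8\,\rmax\,\tau^{3/2}}{\beta^{3/2}\sqrt N}.
\]
\end{theorem}

\subsection{Alternative formulation with inequality budget constraint}
Suppose that \eqref{eq:budget} and the first constraint in \eqref{eq:lp} have ``$\le$'' in place of ``$=$''. The description of the set-expansion policy is unchanged. The ID policy drops the quota on zeros, so the arms after $K_t$ are passive. The next theorem, proved in Appendix~\ref{app:ineq}, recovers Theorems~3 and~4 of \cite{HXCW}.

\begin{theorem}\label{thm:ineq}
Theorems~\ref{thm:se} and~\ref{thm:id} hold, with the same constants, under the inequality budget constraint.
\end{theorem}

\section{Proof of Theorem~\ref{thm:se} (Optimality gap of set-expansion policy)}\label{sec:se}

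We first state two lemmas and deduce the theorem, and then prove the lemmas.

\subsection{Lemmas and proof of Theorem~\ref{thm:se}}
Let $\sigma=\sqrt{|\sspa|N}$. We may assume $|\sspa|\le N$, since otherwise the claimed bound is at least $2\rmax$. Thus $1\le|\sspa|\le\sigma$. Let $J_t$ be the number of overridden arms in $D_t$, and let
\[
  L_t=N-|D_t|,\qquad Z_t=z_t(D_t),\qquad \xi_t=\norm{z_{t+1}(D_t)-Z_tQ}.
\]
By the definition of the policy, $\norm{Z_t}\le\beta L_t$. Also, adding or removing one arm changes $z_t(D)$ by a vector of norm at most $1$.

\begin{lemma}[One-step error]\label{lem:error}
For all $t\ge0$, we have $\E J_t\le\sigma/2$ and $\E\xi_t\le\sigma$.
\end{lemma}

\begin{lemma}[Set update]\label{lem:update}
For all $t\ge0$,
\[
  \textup{(a)}\quad \beta L_t\le\norm{Z_t}+\tfrac32,\qquad\qquad
  \textup{(b)}\quad L_{t+1}-L_t\le\big\lceil(\xi_t+|\sspa|)/\beta\big\rceil .
\]
\end{lemma}

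\begin{proof}[Proof of Theorem~\ref{thm:se}]
Write $\avg{X_t}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E X_t$ for the long-run average of a sequence.

\emph{Balancing the flows.} Let $\Delta_t=L_{t+1}-L_t$. Consecutive focus sets are nested, so they differ in exactly $|\Delta_t|=2\Delta_t^+-\Delta_t$ arms. The partial sums of $\Delta_t$ telescope and stay in $[-N,N]$. Hence, by Lemmas~\ref{lem:error} and~\ref{lem:update}(b),
\begin{equation}\label{eq:flow}
  \avg{|\Delta_t|}=2\avg{\Delta_t^+}\le 2(2\sigma/\beta+1)\le5\sigma/\beta .
\end{equation}

\emph{Unrolling the dynamics.} The vector $\eta_t=Z_{t+1}-Z_tQ$ has entries summing to zero, and $\norm{\eta_t}\le\xi_t+|\Delta_t|$. Since $Z_t=Z_0Q^t+\sum_{u<t}\eta_uQ^{t-1-u}$, \eqref{eq:tv} gives $\sum_{t<T}\norm{Z_t}\le\tau\big(\norm{Z_0}+\sum_{t<T}\norm{\eta_t}\big)$. Therefore
\begin{equation}\label{eq:Z}
  \avg{\norm{Z_t}}\le\tau(\sigma+5\sigma/\beta)\le6\tau\sigma/\beta .
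\end{equation}

\emph{Bounding the gap.} Given $\mathcal F_t$, the ideal actions of the arms in $D_t$ would earn the expected reward
\[
  |D_t|\rrel+\sum_sZ_t(s)\sum_a\pibs(a|s)r(s,a)\ \ge\ |D_t|\rrel-2\rmax\norm{Z_t}.
\]
Each override loses at most $2\rmax$, and each arm outside $D_t$ earns at least $\rrel-2\rmax$. By \eqref{eq:Z}, Lemmas~\ref{lem:error} and~\ref{lem:update}(a), and $\beta\le1/2$,
\begin{align*}
  N\big(\rrel-R(\pi,\bm S_0)\big)
  &\le2\rmax\big(\avg{\norm{Z_t}}+\avg{J_t}+\avg{L_t}\big)\\
  &\le2\rmax\Big(\frac{6\tau\sigma}\beta+\frac\sigma2+\frac{6\tau\sigma}{\beta^2}+\frac3{2\beta}\Big)
  \le\frac{20\,\rmax\tau\sigma}{\beta^2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}
\begin{proof}
The arms outside $D_t$ can absorb between $0$ and $L_t$ activations. So $J_t$ is the distance from $\sum_{i\in D_t}\Ahat_t(i)$ to the interval $I=[\alpha N-L_t,\alpha N]$. Given $\mathcal F_t$, this sum has variance at most $N/4$ and mean
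\[
  \alpha N-\alpha L_t+\sum_sZ_t(s)\pibs(1|s).
\]
By \eqref{eq:tv}, the last term is at most $\norm{Z_t}\le\beta L_t$ in absolute value, so the mean lies in $I$. Hence $\E J_t\le\sqrt N/2\le\sigma/2$.

Next, $z_{t+1}(D_t)-Z_tQ=\sum_{i\in D_t}\big(e_{S_{t+1}(i)}-e_{S_t(i)}Q\big)$. Replacing $\bm S_{t+1}$ by $\bm S'_{t+1}$ changes the norm of this sum by at most $J_t$. By \eqref{eq:ideal}, the new summands are independent and centered given $\mathcal F_t$, and each has expected squared Euclidean norm at most $1$. Their sum thus has expected Euclidean norm at most $\sqrt N$. Since $\norm v\le\frac12|\sspa|^{1/2}\norm v_2$, we get $\E\xi_t\le\E J_t+\sigma/2\le\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:update}}
\begin{proof}
(a) Suppose that $\delta_t(D_t)>3/2$. Then the update rule had another arm available. Indeed, in the superset case $D_t\ne[N]$ because $\delta_t([N])\le0$, and in the subset case $D_t\ne D_{t-1}$ because $\delta_t(D_{t-1})\le0$. Adding that arm lowers the slack by at most $\beta+1\le3/2$, which contradicts the maximality of $D_t$.

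(b) We claim that every nonempty set $D$ has an arm whose removal does not increase $\max\{\norm{z_{t+1}(D)},|\sspa|\}$. Write $v=z_{t+1}(D)$. If $v(s)\ge1$ for some $s$, then $D$ contains an arm in state $s$, and removing it gives
\[
  \norm{v-e_s+\mu^*}\le\norm{v-e_s}+\tfrac12=\norm v .
\]
Otherwise $\norm v$, which is the sum of the at most $|\sspa|-1$ positive entries of $v$, is at most $|\sspa|-1$, and any arm will do.

Let $j=\lceil(\xi_t+|\sspa|)/\beta\rceil$. If $j\ge|D_t|$, there is nothing to prove. Otherwise, apply the claim $j$ times, starting from $D_t$, to obtain a set $D$. Since $\norm{z_{t+1}(D_t)}\le\norm{Z_t}+\xi_t\le\beta L_t+\xi_t$, we have
\[
  \norm{z_{t+1}(D)}\le\beta L_t+\xi_t+|\sspa|\le\beta(L_t+j).
\]
So $D$ is a subset of $D_t$ with $\delta_{t+1}(D)\ge0$. In either case of the update rule, $|D_{t+1}|\ge|D|=|D_t|-j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:id} (Optimality gap of ID policy)}\label{sec:id}

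Again we state two lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Lemmas and proof of Theorem~\ref{thm:id}}
Under the ID policy, $(\bm S_t)$ is a finite Markov chain. For any $\bm S_0$, the time averages of its laws therefore converge to a stationary distribution $\nu$, which may depend on $\bm S_0$ \cite[Appendix~A]{Put05}. Consider one step of the policy from $\bm S\sim\nu$, and drop the time index. Then
\[
  R(\pi,\bm S_0)=\frac1N\sum_{i\in[N]}\E\,r(S(i),A(i)).
\]
The cutoff $K$ and the actions are functions of the ideal actions. Only arms in the \emph{tail} $\{K+1,\dots,N\}$ can be overridden. Let $L=N-K$ be its length.

\begin{lemma}[Coupling with independent arms]\label{lem:coupling}
Jointly with $(\bm S,\widehat{\bm A})$, one can define i.i.d.\ pairs $(Y(i),B(i))$, $i\in[N]$, with law $y^*$, such that the set of mismatches
$U=\{i:(S(i),\Ahat(i))\ne(Y(i),B(i))\}$ satisfies
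\begin{equation}\label{eq:mismatch}
  \Prob(i\in U)\le\tau\,\Prob(i>K)\qquad\text{for every }i\in[N].
\end{equation}
\end{lemma}

\begin{lemma}[Length of the tail]\label{lem:tail}
$\E L\le 2\beta^{-3/2}\sqrt{\tau N}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
An arm $i$ that is neither in $U$ nor in the tail earns $r(Y(i),B(i))$, and $\E\,r(Y(i),B(i))=\rrel$. Summing \eqref{eq:mismatch} gives $\E|U|\le\tau\E L$. Hence
\[
  \rrel-R(\pi,\bm S_0)\le\frac{2\rmax}N\big(\E|U|+\E L\big)\le\frac{4\rmax\tau}N\,\E L\le\frac{8\,\rmax\tau^{3/2}}{\beta^{3/2}\sqrt N}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coupling}}
\begin{proof}
Let $q_i=\Prob(i>K)$. Let $\nu_k$ be the law obtained from $\nu$ by letting all arms take $k$ independent steps of $Q$. Then $\nu_0=\nu$, and $\nu_k\to(\mu^*)^{\otimes N}$ as $k\to\infty$.

The actual successor of $\bm S$ has law $\nu_0$ by stationarity, and the ideal successor has law $\nu_1$ by \eqref{eq:ideal}. These two vectors differ at arm $i$ with probability at most $q_i$. Advance both by $Q^k$, using a maximal coupling for each arm, independently across arms. Equal coordinates stay equal, and unequal ones stay unequal with probability at most $d(k)$. This couples $\nu_k$ with $\nu_{k+1}$ so that arm $i$ differs with probability at most $d(k)q_i$, for all $i$ at once.

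Gluing the first $k$ of these couplings along their common marginals couples $\nu$ with $\nu_k$ so that arm $i$ differs with probability at most $\sum_{j<k}d(j)q_i\le\tau q_i$. The distributions on $\sspa^N\times\sspa^N$ form a compact set, so we can pass to a limit point. We obtain $\bm S\sim\nu$ and $\bm Y\sim(\mu^*)^{\otimes N}$ with $\Prob(S(i)\ne Y(i))\le\tau q_i$ for all $i$.

Finally, given $(\bm S,\bm Y)$, draw $\Ahat(i)\sim\pibs(\cdot|S(i))$ and $B(i)\sim\pibs(\cdot|Y(i))$, independently across arms, and take them equal whenever $S(i)=Y(i)$. Both $(\bm S,\widehat{\bm A})$ and $(\bm Y,\bm B)$ then have the required laws, and $U=\{i:S(i)\ne Y(i)\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
We first explain the role of the weights. Inequality \eqref{eq:cutoff} below says that, up to noise, a tail of length $L$ requires $\beta L$ mismatches. The bound $\E|U|\le\tau\E L$ is too weak to exploit this, because $\tau>\beta$. However, the required mismatches lie \emph{before} $K$, whereas the right-hand side of \eqref{eq:mismatch} counts arms \emph{after} $K$. Weights that decrease quickly in the ID turn this difference in position into an arbitrarily large factor.

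\begin{proof}
Let $M=\max_{0\le n\le N}\big|\sum_{i\le n}(B(i)-\alpha)\big|$. If $L>0$, the first $K$ ideal actions contain either exactly $\alpha N$ ones or exactly $(1-\alpha)N$ zeros. Then $\sum_{i\le K}(\Ahat(i)-\alpha)$ equals $\alpha L$ or $-(1-\alpha)L$, respectively. So in all cases
\begin{equation}\label{eq:cutoff}
  \beta L\le\Big|\sum_{i\le K}\big(\Ahat(i)-\alpha\big)\Big|\le M+\big|U\cap[K]\big| .
\end{equation}

Set $p=2\tau/\beta\ge4$, and give arm $i$ the weight
\[
  w_i=(N-i+1)^p-(N-i)^p .
\]
The whole tail has weight $L^p$, while each arm $i\le K$ has weight at least $pL^{p-1}$ by convexity. Thus \eqref{eq:cutoff} and \eqref{eq:mismatch} give
\[
  p\,\E\big[L^{p-1}(\beta L-M)\big]\ \le\ \E\sum_{i\in U}w_i\ \le\ \tau\,\E\sum_{i>K}w_i\ =\ \tau\,\E[L^p].
\]
As $\tau/p=\beta/2$, this rearranges to $\E[L^p]\le(2/\beta)\,\E[L^{p-1}M]$. H\"older's inequality yields
\begin{equation}\label{eq:holder}
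  \E L\le\E[L^p]^{1/p}\le\frac2\beta\,\E[M^p]^{1/p}.
\end{equation}

The $B(i)$ are i.i.d.\ Bernoulli variables with mean $\alpha$. For such variables, the maximal form of Hoeffding's inequality \cite[Section~2]{Hoe63} states that $\Prob(M\ge x)\le2e^{-2x^2/N}$ for all $x>0$. Integrating, and using $\Gamma(u+1)\le u^u$ for $u\ge1$, we get
\[
  \E[M^p]\le2\,\Gamma(p/2+1)(N/2)^{p/2}\le2(pN/4)^{p/2}\le(pN/2)^{p/2}=(\tau N/\beta)^{p/2}.
\]
Substituting this into \eqref{eq:holder} proves the lemma.
\end{proof}

\section{Conclusion and discussions}\label{sec:conclusion}

We have derived the optimality guarantees of \cite{HXCW} for the set-expansion and ID policies directly from the summability of the single-armed mixing coefficients $d(k)$. For the first policy, a balance of flows replaces the Lyapunov functions. For the second, a coupling and a weighted sum replace the focus set as well.

Our proofs bypass the meta-theorem of \cite{HXCW}. We have not revisited the finite-time bounds or the set-optimization policy in the appendices of that paper, and we do not claim that our dependence on $\tau$ and $\beta$ is optimal. The coupling in Lemma~\ref{lem:coupling} treats each arm separately, so a natural next question is whether it also shortens the analysis of heterogeneous systems in \cite{ZHW25}.

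\appendix

\section{Proof of Theorem~\ref{thm:ineq} (Inequality budget constraint)}\label{app:ineq}

Let $\alpha^*=\sum_sy^*(s,1)\le\alpha$. The bound $R^*(N,\bm S_0)\le\rrel$ holds as before. Beyond that, each proof uses the form of the budget in one place.

In the proof of Lemma~\ref{lem:error}, the interval becomes $I=(-\infty,\alpha N]$. The conditional mean of $\sum_{i\in D_t}\Ahat_t(i)$ is at most $\alpha^*(N-L_t)+\beta L_t\le\alpha N$, so it still lies in $I$.

In the proof of Lemma~\ref{lem:tail}, the $B(i)$ have mean $\alpha^*$, so we center the sums in $M$ and in \eqref{eq:cutoff} at $\alpha^*$. If $L>0$, the first $K$ ideal actions contain exactly $\alpha N$ ones, and
\[
  \sum_{i\le K}\big(\Ahat(i)-\alpha^*\big)=\alpha N-\alpha^*K\ge\alpha L\ge\beta L .
\]
So \eqref{eq:cutoff} still holds. All other steps are unchanged. \qed

\section{Comparison with the original constants}\label{app:constants}

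This appendix is not used in the proofs. The coefficients of $1/\sqrt N$ obtained in \cite{HXCW} are
\[
  C_{\mathrm{SE}}=\frac{256\,\rmax\lambda_W^2|\sspa|^2}{\beta^2},\qquad
  C_{\mathrm{ID}}=\frac{684\,\rmax\lambda_W^{5/2}|\sspa|^{3/2}}{\beta^3}.
\]
Here $\lambda_W\ge1$ is the largest eigenvalue of $W=\sum_{k\ge0}(Q-\Xi)^k(Q^\top-\Xi^\top)^k$, and every row of $\Xi$ equals $\mu^*$.

We show that $\tau\le4|\sspa|\lambda_W$. For $v=e_s-e_{s'}$, we have $v(Q-\Xi)^k=vQ^k$, and $\norm{vQ^k}$ is nonincreasing in $k$. Hence
\[
  (k+1)\norm{vQ^k}^2\le\frac{|\sspa|}4\sum_{j\ge0}\norm{vQ^j}_2^2=\frac{|\sspa|}4\,vWv^\top\le\frac{|\sspa|\lambda_W}2 .
\]
For $k_0=\lfloor2|\sspa|\lambda_W\rfloor$, this gives $d(k_0)\le1/2$. By \eqref{eq:tv}, $d(j+k)\le d(j)d(k)$, and so $\tau\le2k_0\le4|\sspa|\lambda_W$.

The coefficients in Theorems~\ref{thm:se} and~\ref{thm:id} are therefore at most
\[
  \frac{80\,\rmax\lambda_W|\sspa|^{3/2}}{\beta^2}\le C_{\mathrm{SE}}
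  \qquad\text{and}\qquad
  \frac{64\,\rmax\lambda_W^{3/2}|\sspa|^{3/2}}{\beta^{3/2}}\le C_{\mathrm{ID}},
\]
respectively.

\end{document}
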